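# The Expected Number of Solutions of Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the solutions of the generalized complementarity problem over a closed convex cone in $R^n$ when $F(x)=B^{-1}(Ax+q)$ has independent standard normal data. The expected number is at most one. For a semialgebraic cone it equals one if and only if the generalized strict complementarity condition of Peng and Yuan holds almost surely at every solution, and if and only if the cone is polyhedral. Our main result identifies the opposite extreme. For $n\ge5$, among all cones other than $\{0\}$ and $R^n$, the second-order cone is, up to rotation, the unique minimizer of the expected number of solutions with $x\ne0$ and $F(x)\ne0$. The minimum is $2^{-n/2}\sqrt\pi\,\Gamma(\frac n2)/\Gamma(\frac{n-1}2)$. For the semidefinite cone of dimension $n$ the expected number of solutions is $(\pi/4)^{n/2+o(n)}$. Taking $B=I$ changes these expectations by a factor of at most $n^{5/2}$.

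## 1. Introduction

Let $X$ be a closed convex cone in $R^n$, $n\ge3$, with dual cone $X^*$. The generalized complementarity problem (GCP) asks for a point $x$ such that

$$x\in X,\qquad F(x)\in X^*,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Important choices of $X$ are the nonnegative orthant, the cone of positive semidefinite matrices, and the second-order cone

$$L^n=\{x:\ x_n\ge(x_1^2+\dots+x_{n-1}^2)^{1/2}\}.$$

Peng and Yuan [16] extended the implicit Lagrangian of [13] to (1.1), so that the solutions become the zeros of a nonnegative merit function. Their local analysis uses two subspaces attached to a solution $x$ and to $y=F(x)$:

$$N=\{d:\ x+td\in X\text{ for small }|t|\},\qquad N_1=\{d:\ y+td\in X^*\text{ for small }|t|\}. \tag{1.2}$$

They show that $N\perp N_1$, and that their generalized strict complementarity condition is equivalent to

$$\dim N+\dim N_1=n. \tag{1.3}$$

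As in [16], a solution satisfying (1.3) is called *nondegenerate*. This is much stronger than the usual strict complementarity, which is generic in conic programming [15]. Indeed, (1.3) fails for the third test problem of [16]. That problem is posed on $L^5$, and at its solution both subspaces are lines. We therefore ask how many solutions a typical problem has, how many of them are nondegenerate, and which cones are the extreme cases.

Let all entries of $A,B\in R^{n\times n}$ and $q\in R^n$ be independent standard normal variables. We consider

$$\text{Model I: }\ F(x)=B^{-1}(Ax+q),\qquad\qquad \text{Model II: }\ F(x)=Ax+q. \tag{1.4}$$

In Model I the law of the graph of $F$ is invariant under all rotations of $R^{2n}$, so $x$ and $F(x)$ play symmetric roles. A solution is *nontrivial* if $x\ne0$ and $F(x)\ne0$. We write $E(X)$, $E_+(X)$ and $E_0(X)$ for the expected numbers of all, of nontrivial and of nondegenerate solutions in Model I. A tilde refers to Model II.

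For the orthant, the value $E=1$ follows from the sign-invariance arguments used in the average-case study of Lemke's method [12], [18]. For polyhedral cones it is a form of McMullen's angle-sum relation [14]. Random conic optimization problems were analyzed in [1] by means of conic intrinsic volumes. Sharp inequalities for these volumes, with circular cones as extremal cases, have appeared recently [10], [19]. These results do not determine $E(X)$: intrinsic volumes depend continuously on the cone, while $E(X)$ is one on the dense class of polyhedral cones and can be exponentially small elsewhere. We have not found an earlier treatment of this count for nonpolyhedral cones.

Our main result is that, for $n\ge4$ and $X\ne\{0\},R^n$,

$$E_+(X)\ \ge\ E_+(L^n)=\ell_n:=2^{-n/2}\sqrt\pi\,\frac{\Gamma(n/2)}{\Gamma((n-1)/2)}. \tag{1.5}$$

For $n\ge5$ equality holds only for rotations of $L^n$. No smoothness of $X$ is assumed. The proof writes $E_+(X)$ as the integral of the Hardy norm of a polynomial over the hypersurface lying halfway between $X$ and its polar. This reduces (1.5) to the Willmore–Chen inequality.

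Section 2 collects the geometry we need. Section 3 gives a formula for the counts, relates the upper bound $E\le1$ to (1.3), and proves (1.5). Section 4 compares the two models. The last section treats the second-order and semidefinite cones.

## 2. Preliminaries

We write $\gamma$ for the standard Gaussian measure on $R^n$ and $\varphi$ for its density. The unit sphere of $R^n$ is $S$, and $\omega_j$ is the area of the $j$-dimensional unit sphere. Put $m=n-2$. The area formula for Lipschitz maps [9] is used throughout.

Let $P$ be the projection onto $X$, and let

$$\mathcal C=\{(x,y)\in X\times X^*:\ \langle x,y\rangle=0\}.$$

By Moreau's decomposition (see [16, Lemma 2.1]), the map

$$\Phi(z)=(Pz,\ Pz-z) \tag{2.1}$$

is a bijection of $R^n$ onto $\mathcal C$. Its inverse is $(x,y)\mapsto x-y$, and $\|\Phi(z)\|=\|z\|$.

The map $P$ is positively homogeneous and is the gradient of $\frac12\|Pz\|^2$. Also $2P-I$ is nonexpansive. Hence $T=P'(z)$ exists almost everywhere, is symmetric, and has its eigenvalues in $[0,1]$.

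**Definition 2.1.** *(i) The weight at a point of differentiability is $w(z)=\det\big(T^2+(I-T)^2\big)^{1/2}$.*

*(ii) $Z_0$ is the set of all $z$ for which the pair $(x,y)=\Phi(z)$ satisfies (1.3).*

The weight is the Jacobian of $\Phi$, and it is unchanged by positive scaling of $z$. From the eigenvalues of $T$ we get

$$2^{-n/2}\le w\le1,\qquad w=1\iff T^2=T. \tag{2.2}$$

The "only if" part of the next lemma is essentially (3.31) of [16].

**Lemma 2.1.** *A point $z$ lies in $Z_0$ if and only if $P$ is linear near $z$. In particular $Z_0$ is open, and $w=1$ on $Z_0$.*

*Proof.* Let $(x,y)=\Phi(z)$. For small $d\in N$ and $e\in N_1$ we have $\langle x\pm d,y\pm e\rangle\ge0$ for all choices of signs. Taking $e=0$ and then $d=0$ gives $d\perp y$ and $e\perp x$, and then $d\perp e$. Thus $(x+d,y+e)\in\mathcal C$, that is, $P(z+d-e)=x+d$. Since $x\in N$ and $y\in N_1$, condition (1.3) implies that near $z$ the map $P$ is the orthogonal projector onto $N$.

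Conversely, let $P$ coincide with a matrix $T$ near $z$. Then $\langle Tz',z'-Tz'\rangle=0$ on an open set, so $T^2=T$. For small $d$ we have $x+Td\in X$ and $y+(T-I)d\in X^*$. Hence $N$ contains the range of $T$ and $N_1$ contains its kernel, which gives (1.3). $\square$

Next we parametrize the nontrivial pairs. Suppose that $X\ne\{0\},R^n$, and define

$$\Sigma=\{v\in S:\ \|Pv\|=\|v-Pv\|\},\qquad \nu(v)=2Pv-v. \tag{2.3}$$

**Lemma 2.2.** *$\Sigma$ is a nonempty compact $C^1$ hypersurface of $S$ without boundary, and $\nu$ is a Lipschitz unit normal field on it. At almost every $v\in\Sigma$ the field $\nu$ is differentiable along $\Sigma$. At such a point the tangent space has an orthonormal basis $e_1,\dots,e_m$ with $d\nu(e_j)=k_je_j$ and $|k_j|\le1$.*

*Proof.* The set $\Sigma$ is the zero set in $S$ of $\rho(z)=\|Pz\|^2-\frac12\|z\|^2$. This function is positive on $X\cap S$ and negative on $(-X^*)\cap S$, so $\Sigma$ is nonempty. Its gradient $2Pz-z$ is nonexpansive and has norm $\|z\|$. On $\Sigma$ the gradient is tangent to $S$, because $\langle\nabla\rho(v),v\rangle=2\rho(v)=0$.

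Therefore $\Sigma$ is locally the graph of a function with Lipschitz gradient. Rademacher's theorem and the symmetry of second derivatives give the basis. The bound on $k_j$ holds because $\nu$ is nonexpansive. $\square$

For $v\in\Sigma$ put

$$u=\frac{\nu+v}{\sqrt2}\in X,\qquad \bar u=\frac{\nu-v}{\sqrt2}\in X^*,\qquad a_j=\frac{1+k_j}{\sqrt2},\qquad b_j=\frac{1-k_j}{\sqrt2}. \tag{2.4}$$

Then $u,\bar u,e_1,\dots,e_m$ is an orthonormal basis of $R^n$, and

$$du(e_j)=a_je_j,\qquad d\bar u(e_j)=-b_je_j.$$

The map

$$(v,r,t)\mapsto(x,y)=(ru,\ t\bar u) \tag{2.5}$$

is a locally bi-Lipschitz bijection of $\Sigma\times(0,\infty)^2$ onto the pairs in $\mathcal C$ with $x\ne0$ and $y\ne0$. Its inverse is given by $r=\|x\|$, $t=\|y\|$ and $v=(x/r-y/t)/\sqrt2$. Its partial derivatives are orthogonal, so its Jacobian is

$$\prod_{j=1}^m(r^2a_j^2+t^2b_j^2)^{1/2}. \tag{2.6}$$

Finally we count the trivial solutions. The origin solves (1.1) when $F(0)\in X^*$. The zero $-A^{-1}q$ of $F$ solves (1.1) when it lies in $X$. In both models these two random vectors have rotation-invariant laws and are almost surely nonzero. Hence

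$$E-E_+=\tilde E-\tilde E_+=\gamma(X)+\gamma(X^*). \tag{2.7}$$

## 3. Expected number of solutions for GCP

We begin with a formula of Crofton type. The method is that of Edelman and Kostlan [8].

**Theorem 3.1.** *Let $Z\subset R^n$ be a Borel set invariant under positive scaling. In Model I the expected number of solutions with $x-F(x)\in Z$ is $\int_Zw\,d\gamma$.*

*Proof.* Put $W=[-A,\,B]$. The solutions correspond to the points $z$ with $W\Phi(z)=q$. By the area formula for $(W,z)\mapsto(W,W\Phi(z))$, the expected number is

$$\int_Z\mathbb E\big[\,|\det W\Phi'(z)|\ \varphi(W\Phi(z))\big]\,dz. \tag{3.1}$$

Homogeneity gives $\Phi'(z)z=\Phi(z)$. For $z\ne0$ we may therefore write $\Phi'(z)=UJ$, where $|\det J|=w(z)$ and $U$ has orthonormal columns, the first of which is $\Phi(z)/\|z\|$. The matrix $H=WU$ is an $n\times n$ standard Gaussian matrix. If $h$ is its first column, the integrand in (3.1) equals

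$$w(z)\,\psi(\|z\|),\qquad \psi(r)=\mathbb E\big[|\det H|\,\varphi(rh)\big].$$

The function $\psi$ does not depend on $X$. For $X=Z=R^n$ there is almost surely exactly one solution, and $w=1$. So $\psi(\|z\|)\,dz$ is a rotation-invariant probability measure. Since $w$ and $Z$ are invariant under scaling, this measure may be replaced by $\gamma$. $\square$

This formula connects the largest possible count with condition (1.3).

**Theorem 3.2.** *For every closed convex cone, $\gamma(Z_0)=E_0(X)\le E(X)\le1$. If $X$ is semialgebraic, the following statements are equivalent:*

*(i) $E(X)=1$;*

*(ii) in Model I, almost surely every solution is nondegenerate;*

*(iii) $X$ is polyhedral.*

*Proof.* The first assertion follows from Theorem 3.1, (2.2) and Lemma 2.1. Since $w>0$, statement (ii) means $\gamma(Z_0)=1$, which implies (i). If $X$ is polyhedral, then $P$ is piecewise linear, which implies (ii).

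Assume (i). Then $T^2=T$ almost everywhere. As $P$ is semialgebraic, there are finitely many connected open sets with dense union on each of which $P$ is $C^2$ [4]. On such a set let $D$ be the third derivative of $\frac12\|Pz\|^2$, a symmetric trilinear form.

Differentiate $T^2=T$ in a direction $c$. If $a,b$ are eigenvectors of $T$ with the same eigenvalue $\tau\in\{0,1\}$, we obtain $2\tau D(a,b,c)=D(a,b,c)$. Hence $D(a,b,c)=0$. Among any three eigenvectors two share an eigenvalue, so $D=0$. Thus $T$ is constant on each of the sets, and $Pz=Tz$ there by homogeneity.

By continuity there are distinct matrices $T_1,\dots,T_s$ with $Pz\in\{T_1z,\dots,T_sz\}$ for all $z$. Choose finitely many hyperplanes covering the subspaces $\ker(T_i-T_j)$, $i\ne j$. In each open chamber of this arrangement, the sets $\{Pz=T_jz\}$ are disjoint and relatively closed, and they cover the chamber. So $P$ is linear on each chamber. It follows that $X=P(R^n)$ is a finite union of finitely generated cones. Being convex, it is finitely generated. $\square$

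We turn to the lower bound, and assume $X\ne\{0\},R^n$. Apply Theorem 3.1 to the nontrivial solutions and pass to the coordinates (2.5). By the chain rule, $w\,dz$ becomes (2.6) times $dv\,dr\,dt$. Also $\|z\|^2=r^2+t^2$. Polar coordinates in $(r,t)$ then give

$$E_+(X)=\frac1{\omega_{m+1}}\int_\Sigma\int_0^{\pi/2}\prod_{j=1}^m\big(a_j^2\cos^2\theta+b_j^2\sin^2\theta\big)^{1/2}\,d\theta\,dv. \tag{3.2}$$

The key identity is

$$a_j^2\cos^2\theta+b_j^2\sin^2\theta=\tfrac12\,|1+k_je^{2\mathrm i\theta}|^2 .$$

Define

$$p(\zeta)=\prod_{j=1}^m(1+k_j\zeta),\qquad \|p\|=\frac1{2\pi}\int_0^{2\pi}|p(e^{\mathrm i\theta})|\,d\theta,\qquad \bar k=\frac1m\sum_{j=1}^mk_j .$$

The constant in (1.5) is $\ell_n=2^{-m/2}\,\frac\pi2\,\omega_m/\omega_{m+1}$. Since $p$ has real coefficients, (3.2) becomes

$$E_+(X)=\frac{\ell_n}{\omega_m}\int_\Sigma\|p\|\,dv. \tag{3.3}$$

The next two lemmas bound this integral.

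**Lemma 3.1.** *Let $m\ge2$ and $k_1,\dots,k_m\in[-1,1]$. Then $\|p\|\ge(1+\bar k^2)^{m/2}$. For $m\ge3$ equality holds only if every $k_j$ is zero.*

*Proof.* Let $h(\zeta)=\prod_j(1+k_j\zeta)^{1/m}$, with principal branches. This function is analytic in the unit disc and continuous on its closure, and $h(\zeta)=1+\bar k\zeta+\cdots$. Hölder's inequality and Parseval's identity give

$$\|p\|=\frac1{2\pi}\int_0^{2\pi}|h(e^{\mathrm i\theta})|^m\,d\theta\ \ge\ \Big(\frac1{2\pi}\int_0^{2\pi}|h(e^{\mathrm i\theta})|^2\,d\theta\Big)^{m/2}\ \ge\ (1+\bar k^2)^{m/2}.$$

For $m\ge3$, equality forces $|h|$ to be constant on the circle and $h=1+\bar k\zeta$. Then $\bar k=0$ and $p\equiv1$. $\square$

The second lemma is the Willmore–Chen inequality [6] in the sphere. Since $\Sigma$ need not be $C^2$, we include the covering argument of Heintze and Karcher [11].

**Lemma 3.2.** $\displaystyle\int_\Sigma(1+\bar k^2)^{m/2}\,dv\ge\omega_m$.

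*Proof.* The map $\Psi(v,s)=v\cos s+\nu(v)\sin s$ from $\Sigma\times[0,2\pi)$ to $S$ is Lipschitz. Its Jacobian is $\prod_j|\cos s+k_j\sin s|$.

Given $z\in S$, let $v$ maximize $\langle z,\cdot\rangle$ on $\Sigma$. Then $z$ is orthogonal to the tangent space at $v$, so $z=\Psi(v,s)$ for some $s$. Lipschitz maps preserve null sets, so for almost every $z$ the field $\nu$ is differentiable at this $v$.

Take a $C^1$ curve $c$ in $\Sigma$ with $c(0)=v$ and $c'(0)=e_j$. Since $c'(\tau)$ is orthogonal to $\Psi(c(\tau),s)$,

$$\langle z,c'(\tau)\rangle=\langle z-\Psi(c(\tau),s),\,c'(\tau)\rangle=-(\cos s+k_j\sin s)\tau+o(\tau).$$

Maximality of $v$ gives $\cos s+k_j\sin s\ge0$ for every $j$. Thus the set on which all these factors are nonnegative is mapped onto almost all of $S$. The area formula and the arithmetic–geometric mean inequality yield

$$\omega_{m+1}\le\int_\Sigma\int_0^{2\pi}\max(\cos s+\bar k\sin s,\,0)^m\,ds\,dv=\int_\Sigma(1+\bar k^2)^{m/2}\,dv\int_{-\pi/2}^{\pi/2}\cos^ms\,ds.$$

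The last factor equals $\omega_{m+1}/\omega_m$. $\square$

These lemmas lead to the main result.

**Theorem 3.3.** *Let $n\ge4$, and let $X\subset R^n$ be a closed convex cone other than $\{0\}$ and $R^n$. Then $E_+(X)\ge\ell_n=E_+(L^n)$. For $n\ge5$ equality holds if and only if $X$ is a rotation of $L^n$.*

*Proof.* The inequality follows from (3.3) and Lemmas 3.1 and 3.2.

For $L^n$ the nontrivial pairs are $\big(r(\xi,1),\,t(-\xi,1)\big)$ with $\|\xi\|=1$. So $\Sigma$ is the equator $\{v_n=0\}$, $\nu$ is constant, and $p\equiv1$. Hence $E_+(L^n)=\ell_n$, and the same holds for its rotations.

Suppose that $n\ge5$ and that equality holds. By Lemma 3.1 all $k_j$ vanish almost everywhere. The Lipschitz field $\nu$ is then equal to a constant vector $e$ on a component of $\Sigma$. This component is a compact $m$-manifold without boundary inside the connected $m$-sphere $S\cap e^\perp$, so it is the whole of that sphere.

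By (2.4), both $X$ and $X^*$ contain $e+v$ for every unit vector $v\perp e$. Both therefore contain the second-order cone with axis $e$. That cone is self-dual, so it equals $X$. $\square$

The restrictions on $n$ are necessary. A half-space has $E_+=\frac12$ by Theorem 3.2 and (2.7), while $\ell_4=\frac12$ and $\ell_3>\frac12$.

## 4. Mappings with independent coefficients

We now show that Model II has the same exponential behaviour as Model I, for every cone. The following determinant estimate is needed.

**Lemma 4.1.** *Let $H$ be an $l\times l$ standard Gaussian matrix and let $D$ be a fixed matrix. Then*

$$\mathbb E|\det(H+D)|\ \ge\ \binom{l+4}{4}^{-1/2}\big(\mathbb E\det(H+D)^2\big)^{1/2}.$$

*Proof.* We use induction on $l$, the case $l=0$ being trivial. By the singular value decomposition we may take $D=\mathrm{diag}(d_1,\dots,d_l)$. Write $d_J=\prod_{j\in J}d_j$. Distinct principal minors of $H$ are uncorrelated, so

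$$U:=\mathbb E\det(H+D)^2=\sum_J(l-|J|)!\,d_J^2. \tag{4.1}$$

In the same way, the $(j,i)$ cofactor of $H+D$ has second moment

$$\lambda_{ji}=\sum_{J:\ i,j\notin J}(l-1-|J|)!\,d_J^2 .$$

Thus $\lambda_{ji}\le\lambda_{ii}$ and $\sum_i\lambda_{ii}\le U$. Fix $i$ with $\lambda_{ii}\le U/l$, and let $c$ be the $i$th column of $H+D$.

Conjugation by diagonal sign matrices preserves the law of $H+D$. Hence different cofactors of this column are uncorrelated, and

$$Q:=\mathbb E\big[\det(H+D)^2\mid c\big]=\sum_j\lambda_{ji}c_j^2 .$$

We have $\mathbb EQ=U$ and $\mathrm{Var}(c_j^2)\le4\,\mathbb Ec_j^2$. It follows that $\mathrm{Var}\,Q\le4U^2/l$. Hölder's inequality now gives

$$\mathbb E\sqrt Q\ \ge\ (\mathbb EQ)^{3/2}(\mathbb EQ^2)^{-1/2}\ \ge\ (1+4/l)^{-1/2}\sqrt U .$$

Given $c$, a rotation shows that $|\det(H+D)|=\|c\|\,|\det(H'+D')|$, where $H'$ is standard Gaussian of order $l-1$ and $D'$ is determined by $c$. The induction hypothesis bounds the conditional mean of this quantity below by $\binom{l+3}4^{-1/2}\sqrt Q$. Since $\binom{l+3}4(1+4/l)=\binom{l+4}4$, the lemma follows. $\square$

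**Theorem 4.1.** *For every closed convex cone $X\subset R^n$,*

$$n^{-5/2}E_+(X)\le\tilde E_+(X)\le n^{5/2}E_+(X).$$

*The same inequalities hold for $E(X)$ and $\tilde E(X)$.*

*Proof.* By (2.7) it suffices to treat nontrivial solutions, and we may assume $X\ne\{0\},R^n$. In the coordinates (2.5) these solutions are the roots of $q=t\bar u-rAu$.

The absolute Jacobian of the right-hand side is the absolute determinant, in $\bar u^\perp$, of the projections of $Au$ and of the vectors $tb_je_j+ra_jAe_j$. The vectors $Au,Ae_1,\dots,Ae_m$ are independent and standard Gaussian. With $\sigma^2=1+r^2$ we have

$$\varphi(g)\,\varphi(t\bar u-rg)=\varphi(t\bar u/\sigma)\,\varphi\big(\sigma g-rt\bar u/\sigma\big).$$

So weighting by the density of $q$ produces the factor $\sigma^{-n}\varphi(t\bar u/\sigma)$, and it turns the projection of $Au$ into a centered Gaussian vector with covariance $\sigma^{-2}I$. Apply the area formula, replace $t$ by $\sigma t$, and put $r=\tan\theta$. The result is

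$$\tilde E_+=(2\pi)^{-n/2}\int_\Sigma\int_0^{\pi/2}\int_0^\infty e^{-t^2/2}\,\mathbb E|\Delta|\ dt\,d\theta\,dv, \tag{4.2}$$

where

$$\Delta=\det\big[\,g_0,\ \ tb_1e_1+a_1\sin\theta\,g_1,\ \ \dots,\ \ tb_me_m+a_m\sin\theta\,g_m\big]$$

and $g_0,\dots,g_m$ are independent standard Gaussian vectors in $\bar u^\perp$.

Define $c_j\ge0$ by $\prod_i(\lambda a_i^2+b_i^2)=\sum_jc_j^2\lambda^j$, and put $\beta_j=c_jt^{m-j}\sin^j\theta$. As in (4.1),

$$\mathbb E\Delta^2=\sum_{j=0}^m(j+1)!\,\beta_j^2.$$

Lemma 4.1 applies to $\Delta$ after scaling the columns, and by continuity also when some $a_i=0$. Since $\binom{n+3}4\le n^4$, it gives $\mathbb E|\Delta|\ge n^{-2}(\mathbb E\Delta^2)^{1/2}$.

Let $\mu_j=2^{(j+1)/2}\Gamma(\frac j2+1)/\sqrt\pi$ be the mean absolute determinant of a standard Gaussian matrix of order $j+1$. The same lemma gives $\mu_j\le\sqrt{(j+1)!}\le n^2\mu_j$. Comparing the $\ell^1$ and $\ell^2$ norms, we obtain

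$$n^{-5/2}\sum_j\mu_j\beta_j\ \le\ \mathbb E|\Delta|\ \le\ n^2\sum_j\mu_j\beta_j. \tag{4.3}$$

The beta and gamma integrals give

$$\frac{\mu_j}{(2\pi)^{n/2}}\int_0^{\pi/2}\!\sin^j\theta\,d\theta\int_0^\infty\! t^{m-j}e^{-t^2/2}\,dt=\frac1{\omega_j\omega_{m-j}}=\frac1{\omega_{m+1}}\int_0^{\pi/2}\!\cos^j\theta\,\sin^{m-j}\theta\,d\theta .$$

Put $K=\int_\Sigma\sum_jc_j/(\omega_j\omega_{m-j})\,dv$. Then (4.2) and (4.3) show that $n^{-5/2}K\le\tilde E_+\le n^2K$.

The integrand of (3.2) is the $\ell^2$ norm of the numbers $c_j\cos^j\theta\sin^{m-j}\theta$. Hence $n^{-1/2}K\le E_+\le K$. The two estimates together prove the theorem. $\square$

## 5. Examples and numerical values

**Problem 1: the second-order cone.** At a nontrivial solution $\dim N=\dim N_1=1$, so all nontrivial solutions are degenerate. The trivial ones are almost surely nondegenerate. Using $\sqrt2\cos s\ge1$ on $[0,\pi/4]$, we find

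$$E_0(L^n)=2\gamma(L^n)=\frac{2\omega_m}{\omega_{m+1}}\int_0^{\pi/4}\sin^ms\,ds\ \le\ \frac4{\pi(n-1)}\,\ell_n. \tag{5.1}$$

Table 1 is evaluated from (1.5) and (5.1). On the cone $L^5$ tested in [16], nondegenerate solutions make up about 22 percent of the expected count.

Table 1

| $n$ | $E_+(L^n)$ | $E_0(L^n)$ | $E(L^n)$ |
|---|---|---|---|
| 3 | 0.5554 | 0.2929 | 0.8483 |
| 4 | 0.5000 | 0.1817 | 0.6817 |
| 5 | 0.4165 | 0.1161 | 0.5326 |
| 10 | 0.1143 | 0.0150 | 0.1292 |
| 20 | 0.00527 | 0.00034 | 0.00560 |

Theorem 3.3 and (5.1) also determine the smallest total count asymptotically.

**Corollary 5.1.** *For $n\ge4$, with the infimum taken over all closed convex cones in $R^n$,*

$$\ell_n\le\inf_XE(X)\le E(L^n)\le\Big(1+\frac4{\pi(n-1)}\Big)\ell_n .$$

*In particular $\inf_XE(X)\sim2^{-n/2}\sqrt{\pi n/2}$.*

We have not proved that $L^n$ minimizes the total count $E$ exactly, and we have not determined the exact minimizer in Model II.

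**Problem 2: the semidefinite cone.** Let $X$ be the cone of real positive semidefinite matrices of order $l$, with the trace inner product. Here $n=l(l+1)/2$.

Let $z$ have distinct nonzero eigenvalues $\lambda_j$. Then $T$ has $l$ eigenvalues in $\{0,1\}$, and its other eigenvalues are $(\lambda_i^+-\lambda_j^+)/(\lambda_i-\lambda_j)$ for $i<j$ [3, Section V.3]. Here $\lambda^\pm=\max(\pm\lambda,0)$. With $\chi(\lambda)=\lambda^++\mathrm i\lambda^-$, this gives

$$w(z)=\prod_{i<j}\frac{|\chi(\lambda_i)-\chi(\lambda_j)|}{|\lambda_i-\lambda_j|}.$$

Under $\gamma$ the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_j^2/2}$. So the weight bends the real axis into a right angle.

Let $\Lambda_a$ be the union of the two rays from the origin of the complex plane with arguments $\pm a\pi/2$. Theorem 3.1 and a rescaling give

$$E(X)=\frac{\mathcal Z_l(1/2)}{\mathcal Z_l(1)},\qquad \mathcal Z_l(a)=\int_{\Lambda_a^l}\prod_{i<j}|\xi_i-\xi_j|\ e^{-l\sum|\xi_j|^2/2}\,|d\xi_1|\cdots|d\xi_l|. \tag{5.2}$$

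**Theorem 5.1.** *For the real semidefinite cone, both $E(X)$ and $\tilde E(X)$ equal $(\pi/4)^{n/2+o(n)}$ as $l\to\infty$.*

*Proof.* Let $a\in\{\frac12,1\}$, and put

$$\mathcal K(\xi,\eta)=-\log|\xi-\eta|+\tfrac12(|\xi|^2+|\eta|^2).$$

Let $V_a$ be the minimum of $\iint\mathcal K\,d\mu\,d\mu$ over probability measures $\mu$ on $\Lambda_a$. We construct the minimizer as a mixture of unweighted equilibrium measures, a device known from [5].

The map $f(\zeta)=\zeta(1-1/\zeta)^a(1+1/\zeta)^{2-a}$ takes $|\zeta|>1$ conformally onto the complement of a set $Y\subset\Lambda_a$. This set consists of two equal segments starting at $0$, and

$$f(e^{\pm\mathrm i\theta})=4\sin^a(\theta/2)\cos^{2-a}(\theta/2)\,e^{\pm\mathrm ia\pi/2},\qquad 0<\theta<\pi.$$

Thus $Y$ has capacity one, and its equilibrium measure $\mu_Y$ is the image under $f$ of the uniform measure on the circle. Direct integration shows that $s_a=\int|\xi|^2d\mu_Y$ takes the values

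$$s_{1/2}=8/\pi,\qquad s_1=2. \tag{5.3}$$

By symmetry, $\int\log|\xi-\eta|\,d\mu_Y(\eta)=g(|\xi|)$ for $\xi\in\Lambda_a$. The function $g$ is nonnegative, vanishes exactly for $\xi\in Y$, and grows logarithmically. Define $R>0$ by $R^2=4\int_0^\infty s\,g(1/s)\,ds$.

Let $\mu$ be the law of $t\eta$, where $\eta$ has law $\mu_Y$, and $t$ is independent of $\eta$ with density $2t/R^2$ on $(0,R)$. For nonzero $\xi\in\Lambda_a$,

$$\int\log|\xi-\eta|\,d\mu(\eta)=\log R-\frac12+\frac{|\xi|^2}{R^2}\int_0^{R/|\xi|}2s\,g(1/s)\,ds\ \le\ \log R-\frac12+\frac{|\xi|^2}2 .$$

Equality between the two outer expressions holds on the support $RY$ of $\mu$, including $\xi=0$. These are Frostman's conditions, so $\mu$ is the minimizer [17, Theorem I.3.3].

Minimality under dilations gives $\int|\xi|^2d\mu=\frac12$, that is, $R^2s_a=1$. Therefore

$$V_a=\tfrac12-\log R+\tfrac14=\tfrac34+\tfrac12\log s_a. \tag{5.4}$$

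The remaining step is standard (compare [2]). The integrand in (5.2) equals

$$\exp\Big(-\sum_{i<j}\mathcal K(\xi_i,\xi_j)-\tfrac12\sum_j|\xi_j|^2\Big).$$

By the weighted Fekete theorem [17, Theorem III.1.3], the minimum of $\sum_{i<j}\mathcal K(\xi_i,\xi_j)$ over $\Lambda_a^l$ is $(V_a+o(1))\,l^2/2$. Hence $\log\mathcal Z_l(a)\le-(V_a+o(1))\,l^2/2$.

By its construction $\mu$ has a density $\varrho(\xi)\le2/|\xi|$ with respect to arc length, so $\int\log\varrho\,d\mu<\infty$. Jensen's inequality with respect to the $l$-fold product of $\mu$ gives

$$\log\mathcal Z_l(a)\ge-\binom l2V_a-\frac l4-l\int\log\varrho\,d\mu .$$

Thus $l^{-2}\log\mathcal Z_l(a)\to-V_a/2$. By (5.2)–(5.4), $l^{-2}\log E(X)\to-\frac14\log(4/\pi)$. This is the assertion for $E$, and Theorem 4.1 gives it for $\tilde E$. $\square$

If a nonsingular $z$ has $j$ positive eigenvalues, then $n-\dim N-\dim N_1=j(l-j)$. So on this cone too, almost surely only trivial solutions are nondegenerate. Their expected number is $2\gamma(X)$, which decays at the faster rate $3^{-n/2+o(n)}$ found in [7].

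To summarize, in Model I the expected number of solutions is one for polyhedral cones, $(\pi/4)^{n/2+o(n)}$ for the semidefinite cone, and $(1/2)^{n/2+o(n)}$ for the second-order cone. No sequence of cones has a faster exponential decay than the last. For the two curved cones, and in either model, the implicit Lagrangian of [16] with $\alpha>1$ has a zero only with exponentially small probability.
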